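\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\abs}[1]{\left|#1\right|}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title{Minimax Rates and Exact Recovery for the Periodicity of a Signal of Unknown Shape in the Drift of a Square Root Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

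\begin{document}
\maketitle

\begin{abstract}
A mean-reverting diffusion on the half-line, whose volatility vanishes like a square root at zero, is observed continuously up to time $n$. Its drift contains a positive periodic signal with unknown periodicity $T$ and unknown shape. The shape has $\beta\ge2$ bounded derivatives, a non-vanishing first harmonic and a non-degenerate minimum $m$, measured in units of the Feller threshold, and $T$ lies in a known interval shorter than an octave. We determine the minimax rate for $T$ for every $m>0$. It is $n^{-3/2}$ for $m\ge1$, and $n^{-1-2\beta/(2m-1)}$ times an explicit power of $\log n$ for $1/2<m<1$. For $m=1/2$ the logarithm of the best error is of order $-n^{4/3}$. For $m<1/2$ the periodicity is recovered exactly, with probability tending to one. A single estimator achieves all of this without knowing $m$.
\end{abstract}

{\small\textbf{Keywords:} periodic diffusion, semiparametric estimation, minimax rate, Feller condition, singular experiment}

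\section{Introduction}

This article is about a nonnegative diffusion $\xi$ which solves
\begin{equation}\label{sde}
 d\xi_t=[S(t/T)+b(\xi_t)]\,dt+\sigma(\xi_t)\,dW_t
\end{equation}
and is observed on $[0,n]$. Here $W$ is a Brownian motion, $b$ and $\sigma$ are known, and both the periodicity $T$ and the $1$-periodic shape $S$ are unknown. We ask how precisely $T$ can be determined.

In white noise ($b\equiv0$, $\sigma\equiv1$) and for smooth signals the answer is $n^{-3/2}$. This is due to Ibragimov and Khasminskii (\cite{IK}) for known shape and to Golubev (\cite{Gol}) for unknown shape. Castillo (\cite{Cas}) found the second order term of the risk, and Serra (\cite{Ser}) recently proved a Bernstein--von Mises theorem. Not knowing the shape costs at most a constant factor. For diffusions with known shape, H\"opfner and Kutoyants (\cite{HK}) obtained the local scale $n^{-3/2}$ for smooth signals and $n^{-2}$ for discontinuous ones. Our starting point is the theorem of Holbach (\cite{Hol1}, extended to degenerate systems in \cite{Hol2}), which gives Local Asymptotic Normality jointly in $T$ and a finite-dimensional shape parameter. In these three papers the volatility of the component that carries the signal is bounded away from zero, and \cite{Hol1} stresses that its proof depends on this. The assumption excludes the Feller or Cox--Ingersoll--Ross diffusion, which is a standard neuron model (\cite{LST}) and one of the periodic input processes of the stochastic Hodgkin--Huxley system (\cite{HLT}).

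We treat mean-reverting diffusions with $\sigma^2(x)\sim2x$ at zero and $b(0)=0$. In these units the Feller condition reads $S\ge1$. The shape is nonparametric, with $\beta\ge2$ bounded derivatives and a non-degenerate minimum $m>0$. Under a simple identifiability condition, Theorem \ref{main} gives the following minimax rates for $T$.
\[
\begin{array}{c|c|c|c}
 m\ge1 & 1/2<m<1 & m=1/2 & m<1/2\\ \hline
 \rule{0pt}{4.2ex} n^{-3/2} &
 \dfrac{\sqrt{\log n}}{n}\Big(\dfrac{\sqrt{\log n}}{n^2}\Big)^{\frac{\beta}{2m-1}} &
 \log(1/\text{error})\asymp n^{4/3} & \text{exact recovery}
\end{array}
\]
Thus the exponent jumps from $3/2$ to $1+2\beta$ at the Feller threshold, and there is a second threshold at half of it. In between, the rate depends on the level of the signal and on the smoothness of the nuisance parameter. Theorem \ref{shape} shows that the same procedure estimates the shape at the optimal pointwise rate at phases where $m<S<1$.

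The mechanism is as follows. Whenever $\xi$ reaches zero, the path reveals the current value of the signal. For constant coefficients this kind of singularity is known, see Overbeck (\cite{Ove}). As the shape is unknown, such values help with $T$ only if two zeros from different periods have nearly the same phase. Where the signal is close to $m$, the zero set resembles that of a Bessel process and has dimension $1-m$ (\cite{MO}). Two independent sets of this kind meet with positive probability precisely if $m<1/2$ (Hawkes, \cite{Haw}). For $m>1/2$ the closest approach among $n$ of them is roughly $n^{-2/(2m-1)}$. Close pairs of observations play a similar role in variance estimation with random design (\cite{SGWH}).

The main work is the lower bound. Signals that differ at a single zero can be told apart without error, and the zeros are random, so we cannot work with alternatives that are fixed in advance. Instead we put a prior on time deformations of one shape. We then construct a translation of the parameter, depending on the observed path, which changes $T$, preserves the signal near every zero, and nearly preserves the joint law of parameter and path.

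\section{Precise Setting, Results and Proofs}

Fix a starting point $\xi_0>0$ and write $a=\sigma^2/2$, with $\sigma\ge0$. Our hypotheses on the diffusion are:
\begin{itemize}
\item[(H1)] $b\colon[0,\infty)\to\R$ is Lipschitz continuous, $b(0)=0$ and $\limsup_{x\to\infty}b(x)/x<0$.
\item[(H2)] $a\in C^2([0,\infty))$, $a'$ is bounded, $a(0)=0$, $a'(0)=1$, and $\inf_{y\ge x}a(y)>0$ for all $x>0$.
\end{itemize}
The values of $b(0)$ and $a'(0)$ are normalizations: a constant can be moved from $b$ to $S$, and $\xi$ can be rescaled. For positive bounded $S$, equation \eqref{sde} has a unique strong solution, which is nonnegative. Solutions driven by the same $W$ are ordered if their starting points and signals are (\cite[Theorems IV.3.2 and VI.1.1]{IW}). We write $\P^{(S,T)}$ for the law of $\xi$. An estimator is a measurable function of $(\xi_t)_{t\le n}$.

Fix an integer $\beta\ge2$, a constant $L\ge1$ and bounds $0<T_-<T_+<2T_-$. For $m>0$ let $\Sigma(m,L)$ be the set of $1$-periodic functions $S$ with the following properties.
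\begin{itemize}
\item[(S1)] $S\in C^{\beta-1}(\R)$, $S^{(\beta-1)}$ is Lipschitz continuous, and $\|S^{(j)}\|_\infty\le L$ for $j=0,\dots,\beta$.
\item[(S2)] $\big|\int_0^1S(x)e^{-2\pi ix}dx\big|\ge1/L$.
\item[(S3)] There is $x_*$ with $S(x_*)=m$ and $S(x)\ge m+\dist(x,x_*+\Z)^2/L$ for all $x$.
\end{itemize}
Conditions (S1) and (S2) are of the type used in \cite{Cas}. The sole purpose of (S2) and of $T_+<2T_-$ is to provide a preliminary estimator. For the role of (S3) see Remark \ref{rem}.

The parameter set is $\Theta_m=\Sigma(m,L)\times[T_-,T_+]$, with the uniform topology on shapes. We call $(S_0,T_0)$ an \emph{inner point} if $S_0\in\Sigma(m,L_0)$ for some $L_0<L$ and $T_-<T_0<T_+$. Inner points exist when $L$ is large enough; take $S_0(x)=m+1-\cos2\pi x$. For $\lambda>0$ put
\[
\eps_n(\lambda)=\begin{cases}
 \lambda\, n^{-3/2}, & m\ge1,\\
 \lambda\, n^{-1}\sqrt{\log n}\,\big(n^{-2}\sqrt{\log n}\big)^{\beta/(2m-1)}, & 1/2<m<1,\\
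 \exp(-n^{4/3}/\lambda), & m=1/2,\\
 0, & 0<m<1/2.
\end{cases}
\]

\begin{thm}[Periodicity]\label{main}
Assume (H1) and (H2).
\begin{itemize}
\item[(a)] There are estimators $(\hat S_n,\hat T_n)$, not depending on $m$, such that for every $m>0$
\[
 \lim_{\lambda\to\infty}\limsup_{n\to\infty}\sup_{(S,T)\in\Theta_m}\P^{(S,T)}\big(|\hat T_n-T|>\eps_n(\lambda)\big)=0 .
\]
\item[(b)] Let $m\ge1/2$ and let $U\subset\Theta_m$ be any neighbourhood of an inner point. Then, with the infimum over all estimators,
\[
 \lim_{\lambda\to0}\liminf_{n\to\infty}\inf_{\tilde T_n}\sup_{(S,T)\in U}\P^{(S,T)}\big(|\tilde T_n-T|>\eps_n(\lambda)\big)=1 .
\]
\end{itemize}
\end{thm}

\begin{thm}[Shape]\label{shape}
Assume (H1) and (H2). Let $x\in[0,1)$, $0<m<\bar m<1$ and $\Theta'=\{(S,T)\in\Theta_m: S(x)\le\bar m\}$. The estimator of Theorem \ref{main} satisfies
\[
 \lim_{\lambda\to\infty}\limsup_{n\to\infty}\sup_{\Theta'}\P^{(S,T)}\big(|\hat S_n(x)-S(x)|>\lambda n^{-\beta/\bar m}\big)=0 .
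\]
If there is an inner point with $S_0(x)=\bar m$, then
\[
 \lim_{\lambda\to0}\liminf_{n\to\infty}\inf_{\tilde S_n}\sup_{\Theta'}\P^{(S,T)}\big(|\tilde S_n(x)-S(x)|>\lambda n^{-\beta/\bar m}\big)=1 .
\]
\end{thm}

\medskip
\noindent\textbf{Conventions:} Positive constants $c,C$ may change from line to line. They may depend on $b,\sigma,\xi_0,\beta,L,T_\pm,m$ and on the inner point, but not on $n$, $h$ or $(S,T)$. The symbols $O_\P$ and $o_\P$ are uniform over $\Theta_m$. A \emph{signal} is a function $f\colon\R\to(0,\infty)$ whose supremum and Lipschitz constant are at most $L'=1+L+L/T_-$. We write $\P^f$, or just $\P$, for the law of the solution of \eqref{sde} with $f(t)$ in place of $S(t/T)$. When a parameter is given, $f(t)=S(t/T)$. The filtration of $W$ is $(\cF_t)$. By It\^o's formula, (H1) and (H2) give
\begin{equation}\label{mom}
 \sup_{t\ge0}\E\xi_t^2\le C .
\end{equation}

\medskip
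\noindent\textbf{A change of coordinate:} Let $g_0(x)=\big(\frac12\int_0^xa(y)^{-1/2}dy\big)^2$, so that $a\,(g_0')^2=g_0$. Writing $a(x)=x\alpha(x)$ with $\alpha\in C^1$, we find $g_0'(x)=\alpha(x)^{-1/2}\int_0^1\alpha(xv^2)^{-1/2}dv$. Hence $g_0\in C^2([0,\infty))$ and $g_0'(0)=1$. Take a concave nondecreasing $\psi\in C^2$ which is the identity on $[0,1]$ and constant on $[2,\infty)$, and set $X_t=\psi(g_0(\xi_t))$. Then $X_t\le2$, and $X_t$ is comparable to $\min(\xi_t,1)$. In particular $\sigma^2(\xi_t)\ge cX_t$. Since $y\psi'(y)^2\le\psi(y)$, It\^o's formula gives, for a constant $K>0$,
\begin{equation}\label{X}
 dX_t=\mu_t\,dt+\sqrt{2V_t}\,dW_t,\qquad |\mu_t-f(t)|\le KX_t,\qquad V_t\le X_t,
\end{equation}
with $V_t=X_t$ whenever $X_t\le1$. We put
\[
 \cZ=\{t\ge0:\xi_t=0\},\qquad \cZ_h=\{t\in[0,n]:X_t\le h\}.
\]

The comparison theorem applied to \eqref{X} yields the following fact.
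\begin{itemize}
\item[(C)] For $\eta\in(0,1)$ there is $\delta_0>0$ with this property. Let $\tau$ be a stopping time with $f(\tau)\le1-\eta$, and let $Y$ solve $dY_t=(1-\eta/2)dt+\sqrt{2Y_t}\,dW_t$ after $\tau$, with $X_\tau\le Y_\tau<\delta_0$. Then $X\le Y$ until time $\tau+\delta_0$ or until $Y$ reaches $\delta_0$, whichever comes first.
\end{itemize}
Here $2Y$ is a squared Bessel process of dimension $2-\eta$. It is self-similar, it hits zero before any given positive time with positive probability, and when started from zero it has zeros at arbitrarily small positive times (\cite[Chapter XI]{RY}).

\medskip
We need six Lemmas. The first two describe the zeros, the next two serve the upper bounds, and the last two serve the lower bounds.

\begin{lem}\label{hit}
Let $f$ be a signal.
\begin{itemize}
\item[(a)] For $h,r\in(0,1]$, $t\ge r$ and any starting point,
\[
 \P\Big(\min_{[t,t+h]}X\le h\,\Big|\,\cF_{t-r}\Big)\le C(h/r)^{f(t)} .
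\]
For the starting point $\xi_0$ and all $t\ge0$ we have $\P(\min_{[t,t+h]}X\le h)\le Ch^{f(t)}$.
\item[(b)] For $\eta\in(0,1)$ and $R>0$ there are $c_R,h_0>0$, depending on $\eta$ and $R$, such that the solution started from $R$ at time $s$ has a zero in $[t,t+h]$ with probability at least $c_Rh^{f(t)}$, whenever $h\le h_0$, $f(t)\le1-\eta$ and $T_-/2\le t-s\le T_+$.
\end{itemize}
\end{lem}

\begin{proof}
We perturb the usual exponential martingales of the Feller diffusion. Let $0\le r\le1$ and $\tau>t$. For $u<\tau$ put $\theta_\pm(u)=\pm K/(e^{\pm K(\tau-u)}-1)$. Then
\[
 \theta_\pm'=\theta_\pm^2\pm K\theta_\pm,\qquad \theta_+\le\frac1{\tau-u}\le\theta_-=\theta_++K,\qquad
 \int_{t-r}^t\theta_\pm f=f(t)\log\frac{\tau-t+r}{\tau-t}+O(1).
\]
By \eqref{X}, the process $M^\pm_u=\exp\big(-\theta_\pm(u)X_u+\int_{t-r}^u\theta_\pm f\big)$ has drift
\begin{equation}\label{drift}
 M^\pm\big[\theta_\pm(f-\mu\mp KX)-\theta_\pm^2(X-V)\big].
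\end{equation}

(a) Take $\tau=t+2h$. By \eqref{drift}, $M^+$ is a supermartingale on $[t-r,t+h]$. Stopping it at the first time in $[t,t+h]$ at which $X\le h$, we get
\[
 \P\Big(\min_{[t,t+h]}X\le h\,\Big|\,\cF_{t-r}\Big)\le Ce^{-X_{t-r}/(r+2h)}\Big(\frac h{r+2h}\Big)^{f(t)} .
\]
This gives the first claim. For the second take $r=\min(t,1)$ and note that $v^{-f(t)}e^{-X_0/v}$ is bounded in $v>0$.

(b) Take $\tau=t+h$ with $h\le1$. Since $X-V$ vanishes unless $1<X\le2$, the drift of $M^-$ on $[t-r,t]$ is at least $-C\theta_-^{2+L'}e^{-\theta_-}\ge-C$. On $\{X_{t-r}\le r\}$ we have $M^-_{t-r}\ge e^{-1-K}$. So we can fix $r\le T_-/4$ such that $\E[M^-_t|\cF_{t-r}]\ge c$ on this event. Its probability is bounded below by a constant depending on $R$. Indeed, $\xi$ is dominated by the solution with constant signal $L'$, which is a homogeneous diffusion and non-degenerate on $(0,\infty)$, and $t-r-s$ stays in a compact subset of $(0,\infty)$. Therefore $\E e^{-X_t/h}\ge c_Rh^{f(t)}$.

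By (a), $\P(X_t\le x)\le Cx^{f(t)}$ for all $x>0$. So for $B\in\N$ the event $\{X_t>Bh\}$ contributes at most $Ch^{f(t)}\sum_{j\ge B}e^{-j}(j+1)^{L'}$ to the last expectation. For large $B=B(R)$ it follows that $\P(X_t\le Bh)\ge c_Rh^{f(t)}/2$. Now use (C) with $Y_t=Bh$. By scaling there is $B'$ such that $Y$ hits zero before $t+h$ without exceeding $B'h$, with a positive probability that does not depend on $h$. For small $h$ this forces a zero of $X$.
\end{proof}

\begin{lem}\label{read}
Let $f$ be a signal. For rational $q>0$ let $\tau_q=\inf\{t\ge q:\xi_t=0\}$. Almost surely, for all $q$ we have $\tau_q>q$ and, if $\tau_q<\infty$,
\begin{equation}\label{value}
 f^*_q:=1+\lim_{t\uparrow\tau_q}\frac{\log\xi_t}{\int_q^t\xi_s^{-1}ds}=f(\tau_q).
\end{equation}
Almost surely, no $z\in\cZ$ with $f(z)<1$ is isolated in $\cZ$.
\end{lem}

\begin{proof}
Lemma \ref{hit}(a) gives $\P(\xi_q=0)=0$. Let $A_t=\int_q^t\xi_s^{-1}ds$. On $[q,\tau_q)$,
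\[
 \log\xi_t=\log\xi_q+\int_q^t\Big(f(s)+b(\xi_s)-\frac{a(\xi_s)}{\xi_s}\Big)dA_s+M_t,\qquad
 d\langle M\rangle_s=2\,\frac{a(\xi_s)}{\xi_s}\,dA_s,
\]
for a continuous local martingale $M$. As $t\uparrow\tau_q<\infty$ we have $a(\xi_t)/\xi_t\to1$ and $b(\xi_t)\to0$. If $A_t$ stayed bounded, $\log\xi_t$ would have a finite limit. Hence $A_t\to\infty$ and $M_t/A_t\to0$, which proves \eqref{value}. An isolated zero equals $\tau_q$ for some $q$. By (C) with $Y_{\tau_q}=0$ and rational $\eta$, $\tau_q$ is not isolated if $f(\tau_q)<1$.
\end{proof}

\begin{lem}\label{pilot}
There is an estimator $\bar T_n$, not depending on $m$, with $\bar T_n-T=O_\P(n^{-3/2})$.
\end{lem}

\begin{proof}
This is a standard periodogram argument. Let $\omega_0=2\pi/T$, $I_1=[0,n/2]$ and $I_2=[n/2,n]$. For $\omega\in[2\pi/T_+,2\pi/T_-]$ put $H_j(\omega)=\int_{I_j}e^{-i\omega t}(d\xi_t-b(\xi_t)dt)$. The Fourier coefficients $c_k$ of $S$ satisfy $\sum|c_k|\le C$, and $|k\omega_0-\omega|\ge c$ for $k\ne1$. Thus
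\[
 H_j(\omega)=c_1\int_{I_j}e^{i(\omega_0-\omega)t}dt+O(1)+\zeta_j(\omega),\qquad
 \zeta_j(\omega)=\int_{I_j}e^{-i\omega t}\sigma(\xi_t)dW_t .
\]
By \eqref{mom} and the Burkholder--Davis--Gundy inequality, $\E|\zeta_j|^4\le Cn^2$ and $\E|\zeta_j'|^4\le Cn^6$. Hence $\E\sup|\zeta_j|^4\le Cn^2$ on every interval of length $2/n$, and the supremum over all $\omega$ is $O_\P(n^{3/4})$. Since $|c_1|\ge1/L$, a maximizer $\bar\omega$ of $|H_1|$ satisfies $n(\bar\omega-\omega_0)=o_\P(1)$. The local bound on $\zeta_j$ now gives
\[
 H_2(\bar\omega)/H_1(\bar\omega)=e^{i(\omega_0-\bar\omega)n/2}+O_\P(n^{-1/2}).
\]
So $\bar\omega+\frac2n\arg\big(H_2(\bar\omega)/H_1(\bar\omega)\big)=\omega_0+O_\P(n^{-3/2})$, and we take the corresponding period.
\end{proof}

For a compact interval $J$ and $h\ge0$, let $E_n(J,h)$ be the event that there are $z,z'\in\cZ\cap[0,n-1]$ and an integer $d\ge n/(5T_+)$ with
\[
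 z\in J+T\Z,\qquad |z'-z-dT|\le h .
\]

\begin{lem}\label{meet}
Let $\eta,R,h_0$ be as in Lemma \ref{hit}(b), let $(S,T)\in\Theta_m$ and let $n$ be large. Suppose that $|J|\le\min(1,T/4)$ and $f\le\bar m\le1-\eta$ on $J$. For $0<h\le\min(|J|,h_0)$,
\[
 \P\big(E_n(J,h)^c\big)\le\frac CR+C_R\sqrt\Gamma,\qquad\text{where}\quad
 \Gamma=\frac{h}{n^2|J|}\sum_{1\le k\le1/h}(kh)^{-2\bar m}.
\]
If $|J|\le h_0$, then $\cZ\cap[0,n-1]$ misses $J+T\Z$ with probability at most $C/R+\exp(-c_Rn|J|^{\bar m})$. The constants $c_R,C_R$ depend on $\eta$ and $R$, but not on $J$ or $\bar m$.
\end{lem}

\begin{proof}
1.) We first reduce to independent periods. Translate $J$ by a multiple of $T$ so that $s_0:=\min J-T/2\in[0,T)$, and put $s_k=s_0+kT$. Let $\xi^k$ be the solution on $[s_k,s_{k+1}]$ that starts from $R$ and is driven by $W$, and let $Z^k=\{t\in J:\xi^k_{t+kT}=0\}$. Call $k$ \emph{good} if $\xi_{s_k}\le R$. For good $k$, comparison gives $Z^k+kT\subset\cZ$.

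Let $M=\lfloor n/(8T_+)\rfloor$ and consider the blocks $\{0,\dots,2M-1\}$ and $\{4M,\dots,6M-1\}$. By \eqref{mom} and Markov's inequality, both contain at least $M$ good indices, except with probability $C/R$. Run through each block until $M$ indices have been selected, selecting $k$ if it is good or if all remaining indices are needed. Outside the exceptional event all selected indices are good. Whether $k$ is selected is decided by $\cF_{s_k}$, and $Z^k$ is a fixed functional of the increments of $W$ on $[s_k,s_{k+1}]$. By the strong Markov property of $W$, the $2M$ selected sets are independent copies of $Z^0$. The last assertion of the Lemma now follows from Lemma \ref{hit}(b).

2.) Place $Q=\lfloor|J|/h\rfloor$ consecutive intervals $[t_i,t_i+h]$ in $J$. Let $p_i$ be the probability that $Z^0$ meets the $i$-th, and $p_{ij}$ the probability that it meets the $i$-th and the $j$-th. For $j\ge i$, Lemma \ref{hit} gives $p_{ij}\le Cp_i(1+j-i)^{-f(t_j)}$ and $p_j\ge c_Rh^{f(t_j)}$. Hence
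\[
 \rho_{ij}:=\frac{p_{ij}}{p_ip_j}\le C_R\big((1+|i-j|)h\big)^{-\bar m}.
\]
Let $A_i$ and $B_i$ count the selected sets in the first and in the second block that meet the $i$-th interval, and let $\Xi=\sum_iA_iB_i/p_i^2$. Then $\E\Xi=M^2Q$, and by Minkowski's inequality
\[
 (\E\Xi^2)^{1/2}\le\Big(\sum_{i,j}(M^2+M\rho_{ij})^2\Big)^{1/2}
 \le M^2Q+M\Big(\sum_{i,j}\rho_{ij}^2\Big)^{1/2}\le M^2Q\,(1+C_R\sqrt\Gamma).
\]
So $\P(\Xi>0)\ge(\E\Xi)^2/\E\Xi^2\ge1-2C_R\sqrt\Gamma$. If $\Xi>0$ and all selected indices are good, then $E_n(J,h)$ occurs.
\end{proof}

The next Lemma replaces the likelihood ratio formula. Let $\Omega_n=\{\xi_n+\int_0^n\xi_tdt\le n\log n\}$. By \eqref{mom}, $\P^f(\Omega_n^c)\le C/\log n$ for all signals.

\begin{lem}\label{change}
Let $f$ and $f+\Delta$ be signals, where $\Delta\in C^1$ satisfies $|\Delta|\le\gamma h$ and $|\Delta'|\le\gamma$ on $[0,n]$, with $\gamma\le1$, $h\le1/2$ and $n\ge3$. Let $B$ be an event, determined by $(\xi_t)_{t\le n}$, on which $\Delta$ vanishes on $\cZ_h$. Then
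\[
 \P^{f+\Delta}(B)\ge\exp\big(-C\gamma\,n\log n\,\log(1/h)\big)\;\P^f(B\cap\Omega_n).
\]
\end{lem}

\begin{proof}
Regard $\Delta$ as a function on $[0,n]$ and let $\tau=\inf\{t\in\supp\Delta:X_t\le h/2\}$. Up to time $\tau$ the process $\Delta/\sigma(\xi)$, read as zero off $\supp\Delta$, is bounded. On $B$ we have $X\ge h$ on $\supp\Delta$, so $\tau=\infty$. Girsanov's theorem up to time $\tau\wedge n$ and pathwise uniqueness give $\P^{f+\Delta}(B)=\E^f[e^\Lambda;B]$ with
\[
 \Lambda=\int_0^n\frac{\Delta}{\sigma(\xi)}\,dW-\frac12\int_0^n\frac{\Delta^2}{\sigma^2(\xi)}\,dt .
\]
Let $G(x)=\int_1^x\sigma^{-2}(y)dy$. Apply It\^o's formula to $\Delta\,G(\xi)$, after modifying $G$ on the states with $X<h/2$ to make it $C^2$. On $B$ this yields
\[
 \Lambda=\big[\Delta\,G(\xi)\big]_0^n-\int_0^n\Delta'\,G(\xi)\,dt+\int_0^n\Delta\,\frac{a'(\xi)-f-b(\xi)-\Delta/2}{\sigma^2(\xi)}\,dt .
\]
On $\supp\Delta$ we have $\sigma^2(\xi)\ge ch$ and $|G(\xi)|\le C(\log(1/h)+\xi)$. Therefore $|\Lambda|\le C\gamma\log(1/h)\,(n+\xi_n+\int_0^n\xi_tdt)$ on $B$.
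\end{proof}

For $m=1/2$, counting close pairs of zeros overestimates the probability that there is one by a factor $\log(1/h)$, because such pairs come in clusters. The last Lemma removes this factor.

\begin{lem}\label{crit}
Let $(S,T)\in\Theta_{1/2}$ and let $h$ be small. The probability that there are $t,t'\in\cZ_h$ and an integer $d\ge1$ with $|t'-t-dT|\le3T_+h$ is at most $Cn^2(\log(1/h))^{-3/2}$.
\end{lem}

\begin{proof}
Put $\ell=\log(1/h)$, $w=\ell^{-1/2}$ and $h'=3h^{1/4}$. The coefficients in \eqref{X} are bounded. By eighth moments, the probability that $X$ oscillates by more than $h^{1/4}$ on some subinterval of $[0,n+1]$ of length $3T_+h$ is at most $Cnh$. Otherwise, the event in question implies $X_t+X_{t+dT}\le h'$.

Cover $[0,n]$ by the intervals $I=[jw,(j+1)w]$, and fix $I$ and $1\le d\le Cn$. Let $X'$ correspond to the solution restarted from $0$ at time $\min I+dT-T/2>\max I$. Then $X'\le X$, and $X'$ is independent of $\cF_{\max I}$. Put $\bar X_t=X_t+X'_{t+dT}$ for $t\in I$, and $\gamma=\gamma_I=\min(\frac12,\min_I2f-1)\ge0$. In the product filtration, $\bar X$ has drift at least $1+\gamma-K\bar X$, and $d\langle\bar X\rangle\le2\bar Xdt$. By Lemma \ref{hit}(a) and independence,
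\begin{equation}\label{small}
 \P(\bar X_t\le x)\le Cx\qquad\text{for all }x>0,\ t\in I.
\end{equation}
The function $F(x)=\int_x^\infty y^{-1-\gamma}e^{-y/w}dy$ is decreasing and convex, and
\[
 xF''(x)+(1+\gamma-Kx)F'(x)=(w^{-1}+K)\,x^{-\gamma}e^{-x/w}.
\]
By \eqref{small}, both $\E F(\bar X_t)$ and $\E[\bar X_t^{-\gamma}e^{-\bar X_t/w}]$ are at most $Cw^{1-\gamma}$. Also $F(h')\ge c\,\ell\,w^{-\gamma}h^{-\gamma/8}$, as one sees by integrating over $[h',wh^{1/8}]$ only. It\^o's formula up to the first time in $I$ at which $\bar X\le h'$ gives
\[
 \P\Big(\min_I\bar X\le h'\Big)\le\frac{Cw^{1-\gamma}}{F(h')}\le C\ell^{-3/2}e^{-\gamma_I\ell/8}.
\]
By (S3), $\gamma_I\ell\ge c\,\dist(I,T(x_*+\Z))^2/w^2$, so that $\sum_Ie^{-\gamma_I\ell/8}\le Cn$. Summation over $I$ and $d$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Steps 1.) and 2.) prove (a). Step 3.) proves (b) for $m\ge1$, and steps 4.) to 7.) prove it for $1/2\le m<1$.

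\smallskip
1.) \emph{The estimator.} Consider all pairs $(S',T')$, with $S'$ a $1$-periodic function satisfying (S1) and $T'\in[T_-,T_+]$, such that
\[
 S'(\tau_q/T')=f^*_q\qquad\text{for all rational $q>0$ with }\tau_q\le n .
\]
(In this definition primes do not denote derivatives.) These pairs form a compact set, which by Lemma \ref{read} almost surely contains the true parameter. Let $(\hat S_n,\hat T_n)$ be one of them with period closest to $\bar T_n$. The constraints are countably many, measurable in the path and continuous in the parameter, so the choice can be made measurably. We have
\begin{equation}\label{crude}
 |\hat T_n-T|\le2|\bar T_n-T|=O_\P(n^{-3/2}),
\end{equation}
which settles the case $m\ge1$.

Put $\hat f(t)=\hat S_n(t/\hat T_n)$. Every zero $z$ is the limit of $\tau_q\le z$ as $q\uparrow z$, so $\hat f=f$ on $\cZ\cap[0,n]$. A zero $z<n$ with $f(z)<1$ is an accumulation point of this set. By Rolle's theorem the derivatives of $\hat f-f$ up to order $\beta-1$ vanish at such a $z$, and
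\begin{equation}\label{jet}
 |\hat f(t)-f(t)|\le C|t-z|^\beta\qquad\text{for all }t .
\end{equation}

Let $m<1$ and let $w>0$ be small. By (S3) the derivative of $S$ is at least $w/L$ at some point of $[x_*,x_*+w]$. By (S1) there is then an interval $J_w$ of length $cw$ such that $f\le m+2Lw^2$ on $J_w$, and $f'\ge cw$ within distance $cw$ of $J_w$. On $E_n(J_w,h)$ write $z'=z+dT+e$ with $|e|\le h$, and put $v=d(\hat T_n-T)$. By the two periodicities,
\[
 f(z+e)=f(z')=\hat f(z')=\hat f(z+e-v).
\]
If $h+|v|\le cw$, then \eqref{jet} gives $cw|v|\le|f(z+e)-f(z+e-v)|\le Ch^\beta+Cv^2$. For $|v|/w$ small enough the last term can be absorbed on the left. As $d$ is of order $n$, we conclude that
\begin{equation}\label{match}
 \text{on }E_n(J_w,h):\qquad h+n|\hat T_n-T|\le cw\quad\Longrightarrow\quad|\hat T_n-T|\le\frac{Ch^\beta}{nw}.
\end{equation}

\smallskip
2.) \emph{The three cases with $m<1$.} We use Lemma \ref{meet} with $J=J_w$, $\bar m=m+2Lw^2$ and $\eta=(1-m)/2$. In each case $R$ is sent to infinity last.

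If $m<1/2$, fix $w$ with $\bar m<1/2$. Then $\Gamma\le Cn^{-2}$ for all $h$. By compactness the events $E_n(J_w,h)$ decrease to $E_n(J_w,0)$ as $h\downarrow0$, so the probability of the latter tends to one. By \eqref{crude} and \eqref{match}, so does the probability of $\hat T_n=T$.

If $m\ge1/2$, take $w=\ell^{-1/2}$ with $\ell=\log(1/h)$. Then $h^{-4Lw^2}=e^{4L}$, and so
\[
 \Gamma\le\frac{C}{n^2h^{2m-1}w}\quad\text{if }m>\tfrac12,\qquad\qquad
 \Gamma\le\frac{C\ell^{3/2}}{n^2}\quad\text{if }m=\tfrac12 .
\]
For $m>1/2$ choose $h=(Bn^{-2}\sqrt{\log n})^{1/(2m-1)}$ with $B$ large. For large $n$ we get $\Gamma\le C/B$, and \eqref{crude} and \eqref{match} give the assertion.

For $m=1/2$ we apply \eqref{match} twice. The choice $h=1/n$ shows that $n|\hat T_n-T|=O_\P(1/n)$. Next take $h=\exp(-n^{4/3}/\lambda)$, so that $w=\sqrt\lambda\,n^{-2/3}$ and $\Gamma\le C\lambda^{-3/2}$. The condition in \eqref{match} holds with probability tending to one, and $Ch^\beta/(nw)\le h$ for large $n$. This proves (a).

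\smallskip
3.) \emph{The lower bound for $m\ge1$.} Let $(S_0,T_0)$ be the inner point and fix $N\in\N$. Put $\eps=3\lambda n^{-3/2}$, $T_i=T_0+i\eps$ and $f_i=S_0(\cdot/T_i)$ for $0\le i<N$. To include the case $m=1$, we compare with the raised signal $f_*=f_0+v^2$, where $v=Nn\eps$. Since $S_0-1\ge0$ has an $L$-Lipschitz derivative, $(S_0')^2\le2L(S_0-1)$. Hence on $[0,n]$
\[
 (f_i-f_*)^2\le Cv^2\big(S_0'(\cdot/T_0)^2+v^2\big)\le Cv^2(f_*-1).
\]
As $f_*\ge1+v^2$, Lemma \ref{hit}(a) shows that under $\P^{f_*}$ there are no zeros and that
\[
 \E^{f_*}\sigma^{-2}(\xi_t)\le C\,\E^{f_*}X_t^{-1}\le C/(f_*(t)-1).
\]
Stop the path at time $n$ or when $\xi\le1/k$. By Girsanov's theorem the Kullback--Leibler divergence of the stopped law under $f_*$ with respect to that under $f_i$ is at most $Cnv^2$. Pinsker's inequality and $k\to\infty$ bound the total variation distance on $[0,n]$ by $CN\lambda$. The $N$ events $\{|\tilde T_n-T_i|\le\lambda n^{-3/2}\}$ are disjoint. So for some $i$ the $i$-th has $\P^{f_i}$-probability at most $1/N+CN\lambda$. Let $\lambda\to0$ and then $N\to\infty$.

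\smallskip
4.) \emph{The prior.} Let $1/2\le m<1$. Fix $N\in\N$ and $\delta\in(0,1)$; constants will not depend on them. Let $h$ be the largest integer power of $2$ that does not exceed
\[
 \big(\delta n^{-2}\sqrt{\log n}\big)^{1/(2m-1)}\quad\text{if }m>\tfrac12,\qquad\qquad \exp(-n^{4/3}/\delta)\quad\text{if }m=\tfrac12 .
\]
Then $h\le n^{-2}$ for large $n$. Put $\ell=\log(1/h)$ and $w=\ell^{-1/2}$, and let $\eps=h^\beta/(nw)$ if $m>1/2$ and $\eps=h^{\beta+2}$ if $m=1/2$. We shall prove that, uniformly over all estimators,
\begin{equation}\label{goal}
 \inf_{(S,T)\in U}\P^{(S,T)}\big(|\tilde T_n-T|<\eps/2\big)\le\frac1N+CN\delta+o(1).
\end{equation}
This implies (b), because for given $\delta$ and small $\lambda$ we have $\eps_n(\lambda)<\eps/2$ for all large $n$.

Let $\cD$ be the family of dyadic intervals $I=[y_I,y_I+|I|]\subset[0,1]$ with $|I|\ge h$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define $\chi_I(y)=\chi((y-y_I)/|I|)$ on $[0,1]$, and extend it by $\chi_I(y+1)=\chi_I(y)+1$. Let $\varrho(y)=\dist(y,x_*+\Z)$, where $x_*$ is the minimizer of $S_0$. For a small constant $\kappa>0$ put
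\[
 \alpha_I=\frac{\kappa\,h^{\beta-1}|I|}{w+|I|+\varrho(y_I)} .
\]
Let $\cU$ be the cube of all $u=(u_*,(u_I)_{I\in\cD})$ with coordinates in $[-1,1]$, and set
\[
 \Psi_u(y)=T_0y+hu_*+\sum_{I\in\cD}\alpha_Iu_I\chi_I(y),\qquad
 T_u=T_0+\sum_{I\in\cD}\alpha_Iu_I,\qquad f_u=S_0\circ\Psi_u^{-1}.
\]
Thus $\Psi_u(y)$ is the time at which the signal passes through phase $y$ of $S_0$. Since $\Psi_u(y+1)=\Psi_u(y)+T_u$, the signal $f_u$ has period $T_u$. Its shape is $S_u=S_0\circ\varphi_u$ with $\varphi_u(x)=\Psi_u^{-1}(T_ux)$.

We check that $(S_u,T_u)\in U$ for all $u\in\cU$ and large $n$. At each $y$, at most one $\chi_I$ of each length has non-zero derivatives. So the derivatives of $\Psi_u(y)-T_0y$ of orders $1,\dots,\beta-1$ are $O(\ell h/w)=o(1)$, and $\Psi_u$ is indeed invertible. Summing a geometric series, we also get
\begin{equation}\label{top}
 |\Psi_u^{(\beta)}(y)|\le\frac{C\kappa}{w+\varrho(y)}\sum_{k\ge0}2^{-k(\beta-1)}\le\frac{C\kappa}{w+\varrho(y)} .
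\end{equation}
Consequently $T_u\to T_0$ and $\varphi_u-\mathrm{id}\to0$ in $C^{\beta-1}$, uniformly in $u$, and $|\varphi_u^{(\beta)}|\le C\kappa/(w+\varrho(\varphi_u))+o(1)$. By the chain rule, almost everywhere
\[
 S_u^{(\beta)}=S_0^{(\beta)}(\varphi_u)\,(\varphi_u')^\beta+S_0'(\varphi_u)\,\varphi_u^{(\beta)}+o(1).
\]
As $|S_0'|\le L_0\varrho$, this is at most $L_0+C\kappa+o(1)$ in absolute value. We fix $\kappa$ with $L_0+C\kappa<L$. The remaining conditions in (S1)--(S3) follow from $L_0<L$ and the convergence of $\varphi_u$. Note that $\min S_u=m$ exactly.

Let $\pi$ be the uniform distribution on $\cU$, let $\P_u=\P^{f_u}$, and let $\Q(du,d\xi)=\pi(du)\P_u(d\xi)$.

\smallskip
5.) \emph{A translation that depends on the path.} Call the intervals $[jh,(j+1)h]$, $j\in\Z$, \emph{cells}. The \emph{pattern} $A(u,\xi)$ is the set of cells that meet $\Psi_u^{-1}(\cZ_h)$. These cells lie in $[-1,Cn]$, so there are finitely many patterns. Given a pattern $A$, a cell $H$ carries the \emph{label} $k\in\Z$ if $H-k\in A$. We call $A$ \emph{admissible} if no cell carries two labels and adjacent cells never carry different labels.

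For admissible $A$ we construct a smooth function $\Phi$ with
\begin{equation}\label{Phi}
 \Phi(y+1)=\Phi(y)+1,\qquad \Phi=0\ \text{ on all cells of }A .
\end{equation}
On cells with label $k$ put $\Phi=k$. A maximal run of unlabelled cells is a \emph{gap}. If the labels on the two sides of a gap agree, let $\Phi$ be constant on it. Otherwise, take the leftmost dyadic interval of maximal length inside the gap. On this interval let $\Phi$ pass from one label to the other by an affine image of $\chi$, and let it be locally constant on the rest of the gap. The intervals of $\cD$ that arise in this way are called \emph{used}. If $A$ is empty, let $\Phi=\chi_{[0,1]}$ and call $[0,1]$ used. Then \eqref{Phi} holds, and
\[
 \Phi=\Phi(0)+\sum_{I\text{ used}}k_I\chi_I,\qquad \sum_{I\text{ used}}k_I=1,\qquad |k_I|\le Cn .
\]
Moreover $|\Phi|\le Cn$ and $|\Phi'|\le Cn/h$ on $[-1,Cn]$.

Define the vector $D(A)$ by $D_*=\eps\Phi(0)/h$, by $D_I=\eps k_I/\alpha_I$ for used $I$, and by $D_I=0$ otherwise. For $0\le i<N$ and $u'=u-iD(A)$ we have
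\[
 \Psi_{u'}=\Psi_u-i\eps\Phi,\qquad T_{u'}=T_u-i\eps .
\]
Suppose that $u,u'\in\cU$ and $A(u,\xi)=A$. By \eqref{Phi}, $\Psi_{u'}^{-1}=\Psi_u^{-1}$ on $\cZ_h$. Therefore
\begin{equation}\label{same}
 A(u',\xi)=A\qquad\text{and}\qquad f_{u'}=f_u\ \text{ on }\cZ_h .
\end{equation}
On $[0,n]$ we have $|\Psi_{u'}^{-1}-\Psi_u^{-1}|\le CNn\eps$. Further $f_u'=(S_0'/\Psi_u')\circ\Psi_u^{-1}$, and $|\Psi_u''|\le C/w\le C/h$ by step 4.). So $\Delta=f_{u'}-f_u$ satisfies the bounds of Lemma \ref{change} with $\gamma=CNn\eps/h\le CNh/w$. Since $h\le n^{-2}$, we have $\gamma\,n\,\ell\log n\to0$. Hence, for every event $B\subset\{A(u,\xi)=A\}$ determined by $(\xi_t)_{t\le n}$,
\begin{equation}\label{lr}
 \P_{u'}(B)\ge(1-o(1))\,\P_u(B\cap\Omega_n),
\end{equation}
uniformly in $u$, $A$, $i$ and $B$.

\smallskip
6.) \emph{The translation is available with high probability.} For $I\in\cD$ of length $r$, let $I^+=[y_I-5r,y_I+5r]$. Let $G_I$ be the event that $\cZ_h$ meets $\Psi_u(I^++k)$ for two different integers $k$. Then for all $u$
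\begin{equation}\label{GI}
 \P_u(G_I)\le Cn^2r^{2S_0(y_I)} .
\end{equation}
This is trivial if $r$ exceeds a fixed constant. For small $r$, there are at most $Cn$ such time intervals that meet $[0,n]$. They have length at most $Cr$, they are at least $T_0/2$ apart, and $f_u=S_0(y_I)+O(r)$ on them. We apply Lemma \ref{hit}(a), with $Cr$ in place of $h$, conditionally to the later interval of a pair and unconditionally to the earlier one. This gives \eqref{GI}.

Put $\ell_r=\log(e/r)$. By (S3), $r^{2S_0(y)}\le Cr^{2m}\exp(-2\ell_r\varrho(y)^2/L)$. Since $w+r\le C\ell_r^{-1/2}$ for $r\ge h$, it follows that
\begin{equation}\label{sum}
 \sum_{|I|=r}r^{2S_0(y_I)}\big(w+r+\varrho(y_I)\big)^p\le Cr^{2m-1}\ell_r^{-(1+p)/2},\qquad p=0,1 .
\end{equation}

If the pattern is not admissible, then $G_I$ occurs for some $I$ of length $h$. For $m>1/2$ this has probability at most $Cn^2h^{2m-1}w\le C\delta$, by \eqref{GI} and \eqref{sum}. For $m=1/2$ we note instead that two points of $\Psi_u^{-1}(\cZ_h)$ then differ by a positive integer up to an error $2h$. Lemma \ref{crit}, applied to $(S_u,T_u)$, bounds the probability by $Cn^2\ell^{-3/2}\le C\delta$.

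Next we bound the $\Q$-probability that the pattern $A$ is admissible but $u-iD(A)\notin\cU$ for some $i<N$. The coordinate $u_*$ contributes at most $CNn\eps/h=o(1)$. The coordinate $u_I$ can leave $[-1,1]$ only if $I$ is used and $|u_I|\ge1-CNn\eps/\alpha_I$. If $I\ne[0,1]$ is used, its gap is shorter than $4|I|$. So $I^+$ contains the two differently labelled cells next to this gap, and $G_I$ occurs. Thus the right side of \eqref{GI} bounds the $\P_u$-probability that $I$ is used, for every $u$ (trivially so for $I=[0,1]$). Integrating over $u$ and using \eqref{sum}, we bound the total contribution of the $u_I$ by
\[
 \sum_{I\in\cD}Cn^2|I|^{2S_0(y_I)}\,\frac{Nn\eps}{\alpha_I}
 \le CN\,\frac{n^3\eps}{h^{\beta-1}}\sum_{r}\frac{r^{2m-2}}{\ell_r}
 \le CN\,\frac{n\eps w}{h^\beta}\;n^2h^{2m-1}w .
\]
Here $r$ runs through the dyadic lengths in $[h,1]$, and the sum is of the order of its term with $r=h$ because $m<1$. The result is at most $CN\delta$ if $m>1/2$, and it tends to zero if $m=1/2$.

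Let $\mathcal G$ be the set of $(u,\xi)$ for which $\xi\in\Omega_n$, the pattern $A=A(u,\xi)$ is admissible, and $u-iD(A)\in\cU$ for all $i<N$. We have shown that
\begin{equation}\label{good}
 \Q(\mathcal G^c)\le CN\delta+o(1).
\end{equation}

\smallskip
7.) \emph{Conclusion.} The sets $B_i=\{(u,\xi):|\tilde T_n(\xi)-T_u-i\eps|<\eps/2\}$, $0\le i<N$, are disjoint. Split $B_i$ according to the pattern $A$, keep the admissible patterns, and in each term translate the variable of integration by $-iD(A)$. For fixed $A$ this preserves Lebesgue measure. By \eqref{same} and \eqref{lr},
\begin{align*}
 \Q(B_i)&\ge\sum_{A\text{ admissible}}\ \int_{\{u\in\cU:\,u-iD(A)\in\cU\}}
 \P_{u-iD(A)}\big(A(u,\xi)=A,\ |\tilde T_n-T_u|<\eps/2\big)\,\pi(du)\\
 &\ge(1-o(1))\,\Q(B_0\cap\mathcal G).
\end{align*}
Summing over $i$ and using \eqref{good}, we obtain $\Q(B_0)\le1/N+CN\delta+o(1)$. The left side of \eqref{goal} is at most $\Q(B_0)$, so the proof is complete.
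\end{proof}

\begin{proof}[Proof of Theorem \ref{shape}]
1.) Let $h=Bn^{-1/\bar m}$ and $J=[xT,xT+h]$, so that $f\le\bar m+Ch$ on $J$. By Lemma \ref{meet} there is a zero $z\le n-1$ in some interval $J+kT$, except with probability $C/R+\exp(-c_RB^{\bar m})$. We have $\hat S_n(x)=\hat f((x+k)\hat T_n)$ and $S(x)=f((x+k)T)$. With $v=n|\hat T_n-T|$, inequality \eqref{jet} gives
\[
 |\hat S_n(x)-S(x)|\le C(h+v)^\beta+Cv .
\]
Theorem \ref{main}(a) yields $v=o_\P(n^{-\beta/\bar m})$; for $m>1/2$ this is because $2/(2m-1)>1/\bar m$. The upper bound follows on letting $B\to\infty$ and then $R\to\infty$.

2.) Let $h=\delta n^{-1/\bar m}$. Take a smooth $\phi\ge0$ supported in $[-1,1]$ with $\phi(0)=1$. For $0\le i<N$ put
\[
 S_i(y)=S_0(y)-\frac iN\,\kappa h^\beta\sum_{k\in\Z}\phi\Big(\frac{y-x-k}h\Big).
\]
Since $L_0<L$ and $x$ is not a minimizer of $S_0$, we have $(S_i,T_0)\in\Theta'$ for small $\kappa$ and large $n$. By Lemma \ref{hit}(a), under $(S_0,T_0)$ the set $\cZ_h$ meets $T_0([x-h,x+h]+\Z)$ with probability at most $Cnh^{\bar m}=C\delta^{\bar m}$. On the complement of this event Lemma \ref{change} applies with $\gamma=Ch^{\beta-1}$, and $\gamma n(\log n)^2\to0$ because $\bar m<1$. Hence the total variation distance between the laws under $(S_i,T_0)$ and $(S_0,T_0)$ is at most $C\delta^{\bar m}+o(1)$. The values $S_i(x)$ are $\kappa h^\beta/N$ apart. As in step 3.) above, for some $i$ the probability of an error below $\kappa h^\beta/(2N)$ is at most $1/N+C\delta^{\bar m}+o(1)$. This proves the lower bound.
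\end{proof}

\begin{remark}\label{rem}
1.) The threshold $1/2$ and the polynomial exponent do not depend on (S3). Fix any $S$ with (S1), (S2) and minimum $m\in(0,1)$. For each small $\eta>0$ there is an interval on which $S\le m+\eta$ and $S'$ is bounded below by a positive constant. Use it in place of $J_w$ in steps 1.) and 2.). At this parameter, $\hat T_n=T$ with probability tending to one if $m<1/2$, and the error is of order at most $n^{-1-2\beta/(2m+2\eta-1)}$ otherwise. Conversely, let $1/2<m<1$ and replace (S3) by $\min S=m$. Steps 4.) to 7.) go through with $w=1$, $\alpha_I=\kappa h^{\beta-1}|I|$ and $h\asymp(\delta n^{-2})^{1/(2m-1)}$, using $\sum_{|I|=r}r^{2S_0(y_I)}\le r^{2m-1}$ in place of \eqref{sum}. They give the lower bound $n^{-1-2\beta/(2m-1)}$.

2.) For $1/2\le m<1$ the error is entirely due to the unknown shape. If $S$ is known, restrict the estimator of step 1.) to this shape. By Lemma \ref{meet}, with probability tending to one there is a zero $z$ whose phase lies in a fixed interval on a neighbourhood of which $S$ is strictly increasing. Then $S(z/\hat T_n)=S(z/T)$ and \eqref{crude} force $\hat T_n=T$. So with known shape, exact recovery holds for all $m<1$.

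3.) The upper bounds for $m<1$ use continuous observation through \eqref{value}, and we make no claim about them for sampled or noisy data. The lower bounds hold for any observation that is a function of the path.
\end{remark}

\begin{example}
Consider the periodically driven Feller diffusion
\[
 d\xi_t=[\iota(t/T)-k\xi_t]\,dt+s\sqrt{\xi_t}\,dW_t,\qquad k,s>0,
\]
with a positive $1$-periodic input $\iota$. The process $2\xi/s^2$ solves \eqref{sde} with $b(x)=-kx$, $a(x)=x$ and $S=2\iota/s^2$, so (H1) and (H2) hold. Suppose that $S$ is only known to satisfy (S1)--(S3) with $\beta=2$. If $\min\iota\ge s^2/2$, the best rate for $T$ is $n^{-3/2}$, as in the elliptic model of \cite{Hol1}. If the input dips to $90\%$ of this level, the best rate is $n^{-6}(\log n)^{7/4}$, and at $75\%$ it is $n^{-9}(\log n)^{5/2}$. If $\min\iota<s^2/4$, a long finite record yields the exact period with probability close to one.
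\end{example}

\end{document}
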